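# A DIRECT PROOF OF THE DOUBLE HAMILTON-JACOBI EQUATION AND THE LOWER ENVELOPE FORMULA FOR FULLY CONVEX LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an autonomous Lagrangian that is lower semicontinuous, jointly convex in state and velocity, and possibly infinite-valued, and that satisfies the two growth conditions of Rockafellar and Wolenski. Those authors represented the value function of every proper, lower semicontinuous, convex initial cost by means of a single dualizing kernel. They also proved that this kernel is continuously differentiable in time and is the only such convex-concave solution of a double Hamilton-Jacobi equation with bilinear initial data.

Both theorems are proved here from textbook facts, under the original assumptions. Lengthening and shortening arcs at their two ends yields four inequalities that close into a cycle, and the cycle gives the time derivative and both equations at once. Uniqueness follows from a first-contact argument. No dual problem of Bolza, Hamiltonian trajectories, Lipschitz regularity of minimizers, or nonconvex subgradient calculus is required.

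**Keywords.** Convex Lagrangians, dualizing kernel, Hamilton-Jacobi equations, envelope formulas, comparison principle.

**AMS subject classification.** Primary: 49L25. Secondary: 49N15, 35F21.

## 1. Introduction

A Lagrangian $L$ on $\mathbb R^n\times\mathbb R^n$ carries an initial cost $g$ on $\mathbb R^n$ forward in time to the value function

$$
V(\tau,\xi):=\inf\big\{g(x(0))+I_0^\tau(x)\ \big|\ x(\tau)=\xi\big\},
\qquad I_{t_0}^{t_1}(x):=\int_{t_0}^{t_1} L(x(t),\dot x(t))\,dt. \tag{1.1}
$$

The infimum is over arcs, that is, absolutely continuous functions $x:[0,\tau]\to\mathbb R^n$. We call $I_0^\tau(x)$ the action of $x$. When $\tau=0$, an arc is a single point and its action is $0$. The Hamiltonian is

$$
H(x,y):=\sup_v\big\{\langle v,y\rangle-L(x,v)\big\}. \tag{1.2}
$$

Rockafellar and Wolenski [1], [2] studied the case where $g$ and $L$ are proper, lower semicontinuous (lsc) and convex, and $L$ obeys two growth conditions. These hypotheses, listed as (A) in §2, are assumed throughout. In [1] they introduced the *dualizing kernel*

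$$
K(\tau,\xi,\eta):=\inf\big\{\langle x(0),\eta\rangle+I_0^\tau(x)\ \big|\ x(\tau)=\xi\big\}. \tag{1.3}
$$

Their main result has two parts. The first [1; Theorem 2.5] is the representation $V=\sup_\eta\{K(\cdot,\cdot,\eta)-g^*(\eta)\}$, which extends a formula of Hopf [3]. The second [1; Theorem 3.1] says that $K$ is continuously differentiable in $\tau$, with

$$
-\partial K/\partial\tau=H(\xi,\eta')=H(\xi',\eta) \tag{1.4}
$$

for every subgradient $\eta'$ of $K$ in $\xi$ and every supergradient $\xi'$ of $K$ in $\eta$. It also says that these properties and the initial values determine $K$ among convex-concave functions. Goebel and Rockafellar [4] later used the kernel to recover initial costs from value functions.

The original proof rests on the theory built in [2]. Duality for problems of Bolza exhibits $-K$ as a value function for a dual Lagrangian. The theorems of [2] on epi-continuity, on the subgradient Hamilton-Jacobi equation and on semidifferentiability are then applied to both problems. Uniqueness calls for Lipschitz optimal arcs and another use of duality.

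The proof given here stays with the problem (1.3). The supergradient $\xi'$ is the starting point of an optimal arc, and the subgradient $\eta'$ bounds the effect of moving the endpoint $\xi$. Time can therefore be added or removed at either end of an arc. The four possibilities give the following bounds on the left and right Dini derivatives of $K$ in $\tau$:

$$
-H(\xi',\eta)\ \le\ D_-K\le D^-K\ \le\ -H(\xi,\eta')\ \le\ D_+K\le D^+K\ \le\ -H(\xi',\eta).
$$

The chain ends where it began, and (1.4) follows. Each link is a familiar dynamic programming estimate; see Bardi and Capuzzo-Dolcetta [5] or Frankowska [6]. The simplification comes from using all four together.

For uniqueness we compare two solutions directly. Comparison without an upper growth condition goes back to Alvarez [7] and Ishii [8]. We borrow the device of truncating one solution by an explicit subsolution, as in Ishii [9]. It works because convex Hamiltonians preserve subsolutions under minima (cf. Barron and Jensen [10]). With a smoothed minimum and solutions convex in the state, the argument reduces to a calculation at one point. It uses only the first equation in (1.4), but we claim no novelty for the sufficiency of one equation. Uniqueness theorems in much larger classes of solutions were obtained through viability theory by Dal Maso and Frankowska [11], for finite Lagrangians, and by Galbraith [12].

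In §2 we establish two lemmas on arcs and deduce the envelope formula. The last step there, an application of Fenchel's theorem, is the same as in [1]. In §3 we prove the characterization of $K$, which completes the main result. As a supplement, §4 derives the formula of [1] for the subgradients of $V$. No result of [1] or [2] is used.

## 2. Arcs and Envelopes

Write $F(x):=\{v\mid L(x,v)<\infty\}$. The hypotheses of [1] are as follows.

**Basic Assumptions (A).**

(A0) *$g:\mathbb R^n\to(-\infty,\infty]$ is proper, lsc and convex.*

(A1) *$L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is proper, lsc and convex.*

(A2) *For some $\rho$ and all $x$, one has $F(x)\ne\emptyset$ and $\operatorname{dist}(0,F(x))\le\rho(1+|x|)$.*

(A3) *$L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$ for all $x,v$, where $\alpha,\beta$ are constants and $\theta$ is a proper nondecreasing function on $[0,\infty)$ with $\theta(s)/s\to\infty$ as $s\to\infty$.*

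After enlarging the constants, we may suppose that $\alpha,\beta,\rho>0$ and that $F(x)$ contains a vector of norm at most $\rho(1+|x|)$. Since $L(x,v)\ge\theta(0)-\beta|x|$, every arc has a well defined action in $(-\infty,\infty]$.

With $f^*(y):=\sup_x\{\langle x,y\rangle-f(x)\}$, we need three facts of finite-dimensional convex analysis.

(C1) If $f$ is proper, lsc and convex, then $f^*$ is proper and $f^{**}=f$ [13; 12.2].

(C2) For proper convex $f$ and $g$, the identity $\inf(f+g)=\sup_\eta\{-f^*(-\eta)-g^*(\eta)\}$ holds in each of two cases [13; 31.1]. If $f,g$ are lsc and $f^*$ is finite, it holds with the infimum attained. If $f$ is finite, it holds with the supremum attained.

(C3) Let $u(s,x)$ be finite, convex in $x\in\mathbb R^n$, and continuous in a parameter $s$ ranging over a closed subset of a Euclidean space. Then $u$ is jointly continuous and the subgradient sets $\partial_xu(s,x)$ are nonempty [13; 10.7, 23.4]. By the subgradient inequality, $\partial_xu$ is then locally bounded and has closed graph.

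We also use the theorems of Dunford-Pettis and Mazur in combined form. If $\{v^\nu\}$ is bounded and uniformly integrable in $L^1([0,\tau];\mathbb R^n)$, there are convex combinations of the tails $\{v^\mu\mid\mu\ge\nu\}$ that converge in $L^1$ and almost everywhere as $\nu\to\infty$.

The function $\theta^*(R):=\sup_{s\ge0}\{Rs-\theta(s)\}$ is finite and nondecreasing. By (A3),

$$
H(x,y)\le\theta^*(R)+(\alpha R+\beta)|x|\qquad\text{when }|y|\le R. \tag{2.1}
$$

Also $H>-\infty$ by (A2). The function $H$ is convex in $y$. It is concave in $x$, because $-H(\cdot,y)$ is a partial infimum of a convex function. Hence $H$ is continuous by (C3). Integrating (1.2) along any arc gives

$$
I_{t_0}^{t_1}(x)\ \ge\ \langle x(t_1)-x(t_0),y\rangle-\int_{t_0}^{t_1}H(x(t),y)\,dt\qquad\text{for all }y. \tag{2.2}
$$

Straight lines may have infinite action, so we need a substitute for them.

**Lemma 2.1** (test arcs).

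(a) *For every $a\in\mathbb R^n$ and $v\in F(a)$ there is a $C^1$ function $z:\mathbb R\to\mathbb R^n$, called a test arc through $(a,v)$, with*

$$
z(0)=a,\qquad \dot z(0)=v,\qquad \limsup_{t\to0}L(z(t),\dot z(t))\le L(a,v).
$$

(b) *For every $\tau\ge0$ and $\xi$, some arc on $[0,\tau]$ with finite action ends at $\xi$.*

**Proof.** Put $r=1+|a|$ and $(a_0,v_0)=(a,v)$. Let $d_1,\dots,d_{2n}$ be the coordinate unit vectors and their negatives. For $j\ge1$ put $a_j=a+rd_j$ and choose $v_j\in F(a_j)$ with $|v_j|\le2\rho r$. Define

$$
\lambda_j(x)=\frac{\max\{0,\langle x-a,d_j\rangle\}}{r}\quad(j\ge1),\qquad
\lambda_0=1-\sum_{j\ge1}\lambda_j,\qquad
\Phi(x)=\sum_{j\ge0}\lambda_j(x)v_j .
$$

Then $x=\sum_{j\ge0}\lambda_j(x)a_j$, and all the weights are nonnegative on the ball $B$ with center $a$ and radius $r/\sqrt n$. By convexity,

$$
L(x,\Phi(x))\le\sum_{j\ge0}\lambda_j(x)L(a_j,v_j)\qquad\text{for }x\in B.
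$$

The right side is continuous and equals $L(a,v)$ at $a$. Since $\Phi$ is globally Lipschitz and $\Phi(a)=v$, the solution of $\dot z=\Phi(z)$, $z(0)=a$ satisfies (a).

If $v$ too is chosen with $|v|\le2\rho r$, then $|\Phi|\le2\rho r$ on $B$. So $z$ stays in $B$ and has finite action on $[-\delta,0]$, where $\delta=1/(2\rho\sqrt n)$. As $\delta$ does not depend on $a$, we obtain (b) by joining finitely many such pieces, working backward from $\xi$. □

The next lemma and proposition carry out Tonelli's direct method under (A3).

**Lemma 2.2** (bounds on arcs). *Fix $T\ge0$, $c\in\mathbb R$ and $\xi,\eta\in\mathbb R^n$. The arcs $x$ on intervals $[0,\tau]\subset[0,T]$ that satisfy*

$$
x(\tau)=\xi,\qquad \langle x(0),\eta\rangle+I_0^\tau(x)\le c
$$

*are uniformly bounded. Their velocities are bounded in $L^1$ and uniformly integrable. In particular, these arcs are equicontinuous.*

**Proof.** Let $s(t)=\max\{0,|\dot x(t)|-\alpha|x(t)|\}$ and $N=\int_0^\tau s\,dt$. Since $|\dot x|\le s+\alpha|x|$, Gronwall's inequality gives $\|x\|_\infty\le e^{\alpha T}(|\xi|+N)$. By (A3),

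$$
\int_0^\tau\theta(s)\,dt\le c+(|\eta|+\beta T)\|x\|_\infty .
$$

As $\theta$ is bounded below, there is thus a constant $C>0$, independent of the arc, with $\int_S\theta(s)\,dt\le C(1+N)$ for all measurable $S\subset[0,\tau]$. Therefore

$$
R\int_S s\,dt\le\theta^*(R)\operatorname{meas}S+C(1+N)\qquad\text{for all }R>0.
$$

Taking $S=[0,\tau]$ and $R=C+1$ bounds $N$, and hence $\|x\|_\infty$. Taking $R$ large then shows that $\int_S s\,dt\to0$ uniformly as $\operatorname{meas}S\to0$. The claims about velocities follow from $|\dot x|\le s+\alpha\|x\|_\infty$. □

Let $E(\tau,\xi',\xi)$ be the infimum of $I_0^\tau(x)$ over arcs from $\xi'$ to $\xi$. Sorting arcs by their initial points gives

$$
V(\tau,\xi)=\inf_{\xi'}\{g(\xi')+E(\tau,\xi',\xi)\},\qquad
K(\tau,\xi,\eta)=\inf_{\xi'}\{\langle\xi',\eta\rangle+E(\tau,\xi',\xi)\}. \tag{2.3}
$$

We write $\tilde\partial_\eta K:=-\partial_\eta(-K)$ for the set of supergradients of $K$ in $\eta$.

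**Proposition 2.3** (finiteness and optimal arcs).

(a) *$K$ is finite, convex in $\xi$ and concave in $\eta$.*

(b) *$E(\tau,\cdot,\xi)$ is proper, lsc and convex, and its finite values are attained by arcs.*

(c) *The set $\tilde\partial_\eta K(\tau,\xi,\eta)$ is nonempty, and each of its elements is the initial point of an optimal arc in (1.3).*

**Proof.** (a) Lemma 2.1(b) gives $K<\infty$. The arcs of nonpositive cost in (1.3) are uniformly bounded by Lemma 2.2, so their costs are bounded below. Thus $K>-\infty$. The action is a convex functional, which makes $K$ convex in $\xi$. As an infimum of affine functions of $\eta$, $K$ is concave in $\eta$.

(b) Convexity again comes from that of the action, and properness from (a) and (2.3). The other claims are trivial for $\tau=0$. For $\tau>0$, let $x^\nu$ be arcs on $[0,\tau]$ ending at $\xi$, with $x^\nu(0)\to\xi'$ and $\limsup I_0^\tau(x^\nu)\le\ell\in\mathbb R$. Lower semicontinuity and attainment will both follow if some arc from $\xi'$ to $\xi$ has action at most $\ell$.

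By Lemma 2.2 with $\eta=0$, we can replace the $x^\nu$ by convex combinations of their tails so that the velocities converge in $L^1$ and almost everywhere. This preserves the three conditions on the sequence. The arcs now converge uniformly to an arc $x$ from $\xi'$ to $\xi$, and $\dot x^\nu\to\dot x$ almost everywhere. The integrands $L(x^\nu,\dot x^\nu)$ are uniformly bounded below and $L$ is lsc, so Fatou's lemma gives $I_0^\tau(x)\le\ell$.

(c) A finite concave function has supergradients everywhere. For $f=E(\tau,\cdot,\xi)$, formula (2.3) reads $K(\tau,\xi,\eta)=-f^*(-\eta)$. Hence, by (b) and (C1),

$$
E(\tau,\xi',\xi)=\sup_y\{K(\tau,\xi,y)-\langle\xi',y\rangle\}.
$$

If $\xi'\in\tilde\partial_\eta K(\tau,\xi,\eta)$, the supremum is attained at $y=\eta$. An arc attaining $E(\tau,\xi',\xi)$ is then optimal in (1.3). □

**Theorem 2.4** (lower envelope formula [1; Theorem 2.5]). *Under (A), the kernel $K$ is finite, convex in $\xi$ and concave in $\eta$, and for all $\tau\ge0$ and $\xi$,*

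$$
V(\tau,\xi)=\sup_\eta\big\{K(\tau,\xi,\eta)-g^*(\eta)\big\}. \tag{2.4}
$$

**Proof.** By Proposition 2.3, the first case of (C2) applies to $g$ and $f=E(\tau,\cdot,\xi)$. By (2.3), the resulting identity is (2.4). □

## 3. Time Derivative and Uniqueness of the Kernel

**Theorem 3.1** (double Hamilton-Jacobi equation [1; Theorem 3.1]). *Under (A1)–(A3), the derivative $\partial K/\partial\tau$, taken from the right at $\tau=0$, exists and is continuous on $[0,\infty)\times\mathbb R^n\times\mathbb R^n$. One has $K(0,\xi,\eta)=\langle\xi,\eta\rangle$ and, for $\tau\ge0$,*

$$
-\frac{\partial K}{\partial\tau}(\tau,\xi,\eta)=
\begin{cases}
H(\xi,\eta')&\text{for all }\eta'\in\partial_\xi K(\tau,\xi,\eta),\\
H(\xi',\eta)&\text{for all }\xi'\in\tilde\partial_\eta K(\tau,\xi,\eta).
\end{cases} \tag{3.1}
$$

*No other finite function that is convex in $\xi$ and concave in $\eta$ has these properties.*

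The theorem will follow from two propositions. For a function $k$ of one variable, let $D_+k(\tau)$ and $D^+k(\tau)$ be the lower and upper limits of $[k(\tau+h)-k(\tau)]/h$ as $h\searrow0$. Let $D_-k(\tau)$ and $D^-k(\tau)$ be those of $[k(\tau)-k(\tau-h)]/h$.

**Proposition 3.2** (four inequalities). *Fix $(\tau,\xi,\eta)$ and put $k=K(\cdot,\xi,\eta)$. For any $\eta'\in\partial_\xi K(\tau,\xi,\eta)$ and $\xi'\in\tilde\partial_\eta K(\tau,\xi,\eta)$,*

$$
-H(\xi,\eta')\le D_+k(\tau)\le D^+k(\tau)\le-H(\xi',\eta)\qquad\text{if }\tau\ge0, \tag{3.2}
$$

$$
-H(\xi',\eta)\le D_-k(\tau)\le D^-k(\tau)\le-H(\xi,\eta')\qquad\text{if }\tau>0. \tag{3.3}
$$

**Proof.** By Proposition 2.3(c) there is an arc $x$ from $\xi'$ to $\xi$ with $k(\tau)=\langle\xi',\eta\rangle+I_0^\tau(x)$. The condition on $\eta'$ means that

$$
K(\tau,a,\eta)\ge k(\tau)+\langle a-\xi,\eta'\rangle\qquad\text{for all }a. \tag{3.4}
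$$

Since $L$ is autonomous, arcs can be shifted in time and joined.

*Lengthening at the start.* Let $z$ be a test arc through $(\xi',v)$, where $v\in F(\xi')$. Following $z|_{[-h,0]}$ and then $x$ gives

$$
k(\tau+h)-k(\tau)\le\langle z(-h)-\xi',\eta\rangle+I_{-h}^0(z)\le h\big[L(\xi',v)-\langle v,\eta\rangle\big]+o(h).
$$

Divide by $h$, let $h\searrow0$, and take the infimum over $v$. This yields $D^+k(\tau)\le-H(\xi',\eta)$.

*Shortening at the end.* Let $x_h$ be an optimal arc for $k(\tau+h)$. Splitting it at time $\tau$, and then using (3.4) and (2.2) with $y=\eta'$, we get

$$
k(\tau+h)\ge K(\tau,x_h(\tau),\eta)+I_\tau^{\tau+h}(x_h)\ge k(\tau)-\int_\tau^{\tau+h}H(x_h(t),\eta')\,dt.
$$

By the previous step, $k(\tau+h)$ is bounded above for small $h$, so these arcs are equicontinuous by Lemma 2.2. Since $x_h(\tau+h)=\xi$, the maximum of $|x_h-\xi|$ on $[\tau,\tau+h]$ tends to $0$. Hence $D_+k(\tau)\ge-H(\xi,\eta')$, and (3.2) is proved.

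For the other two steps let $0<h<\tau$.

*Shortening at the start.* The arc $x|_{[h,\tau]}$ competes for $k(\tau-h)$. By (2.2) with $y=\eta$,

$$
k(\tau)-k(\tau-h)\ge I_0^h(x)-\langle x(h)-\xi',\eta\rangle\ge-\int_0^hH(x(t),\eta)\,dt.
$$

Hence $D_-k(\tau)\ge-H(\xi',\eta)$.

*Lengthening at the end.* Let $z$ be a test arc through $(\xi,v)$, where $v\in F(\xi)$. Appending $z|_{[0,h]}$ to an optimal arc for $k(\tau-h)$ gives $K(\tau,z(h),\eta)\le k(\tau-h)+I_0^h(z)$. By (3.4),

$$
k(\tau)-k(\tau-h)\le I_0^h(z)-\langle z(h)-\xi,\eta'\rangle\le h\big[L(\xi,v)-\langle v,\eta'\rangle\big]+o(h).
$$

As in the first step, $D^-k(\tau)\le-H(\xi,\eta')$. This proves (3.3). □

The second proposition uses nothing about $H$ beyond its convexity in $y$ and the bound (2.1). A subscript $t$ denotes a time derivative.

**Proposition 3.3** (comparison). *Let $u,w:[0,\infty)\times\mathbb R^n\to\mathbb R$ be convex in $x$, continuous in $t\ge0$ and differentiable in $t>0$. Suppose that, whenever $t>0$, $p\in\partial_xu(t,x)$ and $q\in\partial_xw(t,x)$,*

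$$
u_t(t,x)+H(x,p)\le0\le w_t(t,x)+H(x,q).
$$

*If $u(0,\cdot)\le w(0,\cdot)$, then $u\le w$.*

**Proof.** Fix $T>0$, work on $[0,T]\times\mathbb R^n$, and put $r(x)=\sqrt{1+|x|^2}$. By (C3), $u$ and $w$ are continuous and $\partial_xw(t,0)$ is bounded uniformly in $t$. Hence $w\ge-(c-1)r$ for some $c\ge1$. Define

$$
\chi(t,x)=-R(t)r(x)-bt,\qquad\text{where } R(t)=ce^{(\alpha+\beta)t},\quad b>\max\{0,\theta^*(R(T))\}.
$$

Since $|\nabla_x\chi|\le R(t)$ and $R(t)\ge1$, estimate (2.1) gives

$$
\chi_t+H(x,\nabla_x\chi)<0. \tag{3.5}
$$

For $\varepsilon>0$ form the smoothed minimum

$$
m=-\log\big(e^{-u}+\varepsilon e^{-\chi}\big).
$$

As $\varepsilon\searrow0$ we have $m\to u$ pointwise, so it suffices to show that $m<w$.

The closed set $\{w\le m\}$ is bounded, because $m\le\chi-\log\varepsilon$ gives $w-m\ge r+\log\varepsilon$. It has no point with $t=0$, because $m<u$. Suppose it is nonempty, and take a point $(t,x)$ in it with $t$ least. Then $w>m$ at all earlier times. Consequently $w(t,\cdot)\ge m(t,\cdot)$ with equality at $x$, and $w_t\le m_t$ at $(t,x)$.

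Choose $p\in\partial_xu(t,x)$. In the formula for $m(t,\cdot)$, replace $u(t,\cdot)$ by its affine minorant $u(t,x)+\langle p,\cdot-x\rangle$. The result is a smooth function that touches the convex function $w(t,\cdot)$ from below at $x$. Its gradient $q$ at $x$ therefore belongs to $\partial_xw(t,x)$. With everything evaluated at $(t,x)$ and $\lambda=e^{m-u}\in(0,1)$, the chain rule gives

$$
q=\lambda p+(1-\lambda)\nabla_x\chi,\qquad m_t=\lambda u_t+(1-\lambda)\chi_t .
$$

By the convexity of $H(x,\cdot)$ and (3.5),

$$
0\le w_t+H(x,q)\le\lambda\big[u_t+H(x,p)\big]+(1-\lambda)\big[\chi_t+H(x,\nabla_x\chi)\big]<0,
$$

a contradiction. □

**Proof of Theorem 3.1.** The initial condition holds by definition. Both sets in (3.1) are nonempty, by Proposition 2.3(a). For $\tau>0$, the chains (3.2) and (3.3) form a cycle, so all their terms are equal. For $\tau=0$ we have $\eta'=\eta$ and $\xi'=\xi$, so all the terms of (3.2) are equal. Thus $\partial K/\partial\tau$ exists and satisfies (3.1).

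In particular, $K$ is continuous in $\tau$. Apply (C3) first to $-K$ as a function of $\eta$ with parameter $\tau$, keeping $\xi$ fixed. Then apply it to $K$ as a function of $\xi$ with parameter $(\tau,\eta)$. It follows that $K$ is jointly continuous, and that $\partial_\xi K$ is locally bounded with closed graph.

Now let $(\tau^\nu,\xi^\nu,\eta^\nu)\to(\tau,\xi,\eta)$ and choose $p^\nu\in\partial_\xi K(\tau^\nu,\xi^\nu,\eta^\nu)$. The sequence $p^\nu$ is bounded, and its cluster points lie in $\partial_\xi K(\tau,\xi,\eta)$. By (3.1) and the continuity of $H$,

$$
\frac{\partial K}{\partial\tau}(\tau^\nu,\xi^\nu,\eta^\nu)=-H(\xi^\nu,p^\nu)\ \longrightarrow\ \frac{\partial K}{\partial\tau}(\tau,\xi,\eta).
$$

Finally, let $J$ be another function with the stated properties. For each $\eta$, Proposition 3.3 applies to $J(\cdot,\cdot,\eta)$ and $K(\cdot,\cdot,\eta)$ in either order. Hence $J=K$. □

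## 4. Application to Subgradients of Value Functions

The main result is now proved. The same tools recover the rule [1; Theorem 4.2] that expresses subgradients of $V$ through those of $K$, together with the subgradient equation for $V$ from [2].

We use the terminology of [14]. At a point $x$ where a function $f$ is finite, $y\in\hat\partial f(x)$ means that $f(x')\ge f(x)+\langle y,x'-x\rangle+o(|x'-x|)$. The set $\partial f(x)$ consists of all limits of vectors $y^\nu\in\hat\partial f(x^\nu)$ with $x^\nu\to x$ and $f(x^\nu)\to f(x)$. For convex functions both sets are the usual subgradient set. This applies to $V(\tau,\cdot)$, which is convex by (2.4).

**Theorem 4.1** (subgradient formula). *Assume (A), let $\tau>0$, and let $V(\tau,\xi)$ be finite. The following are equivalent:*

(a) $(\sigma,\eta')\in\partial V(\tau,\xi)$;

(b) $(\sigma,\eta')\in\hat\partial V(\tau,\xi)$;

(c) *$\sigma=-H(\xi,\eta')$ and $\eta'\in\partial_\xi V(\tau,\xi)$;*

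(d) *$\sigma=-H(\xi,\eta')$ and $\eta'\in\partial_\xi K(\tau,\xi,\eta)$ for some $\eta$ attaining the supremum in (2.4).*

**Proof.** Put $G(\tau,a,y)=\inf_x\{E(\tau,a,x)-\langle x,y\rangle\}$. By time reversal, this is the dualizing kernel of the Lagrangian $L(x,-v)$, evaluated at $(\tau,a,-y)$. That Lagrangian also satisfies (A1)–(A3), so $G$ is finite, continuous, and convex in $a$. By (2.3), the relation $\eta'\in\partial_\xi V(\tau,\xi)$ is equivalent to

$$
V(\tau,\xi)-\langle\xi,\eta'\rangle\le g(a)+G(\tau,a,\eta')\qquad\text{for all }a. \tag{4.1}
$$

(c) ⇒ (d). Apply the second case of (C2) to $g$ and $f=G(\tau,\cdot,\eta')$, computing $f^*$ from (2.3). In view of (4.1), this provides $\eta$ with

$$
\begin{aligned}
V(\tau,\xi)-\langle\xi,\eta'\rangle
&\le\inf_x\{K(\tau,x,\eta)-\langle x,\eta'\rangle\}-g^*(\eta)\\
&\le K(\tau,\xi,\eta)-\langle\xi,\eta'\rangle-g^*(\eta)\ \le\ V(\tau,\xi)-\langle\xi,\eta'\rangle .
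\end{aligned}
$$

Equality holds throughout, which gives (d).

(d) ⇒ (b). By Theorem 3.1 and the mean value theorem,

$$
K(t,x,\eta)=K(\tau,x,\eta)+\sigma(t-\tau)+o(|t-\tau|)\qquad\text{as }(t,x)\to(\tau,\xi).
$$

So $(\sigma,\eta')\in\hat\partial W(\tau,\xi)$ for $W=K(\cdot,\cdot,\eta)-g^*(\eta)$. Since $W\le V$ with equality at $(\tau,\xi)$, (b) follows.

(b) ⇒ (c). Fixing the time gives $\eta'\in\partial_\xi V(\tau,\xi)$. For a test arc $z$ through $(\xi,v)$ we have

$$
V(\tau+h,z(h))\le V(\tau,\xi)+hL(\xi,v)+o(h).
$$

Hence $\sigma+\langle v,\eta'\rangle\le L(\xi,v)$ for all $v\in F(\xi)$, that is, $\sigma\le-H(\xi,\eta')$.

For the opposite inequality take an optimal arc $x$ in (1.1). One exists by the attainment statements in (C2) and Proposition 2.3(b). Put $d_h=\xi-x(\tau-h)$, so that $d_h\to0$. By optimality and (b), there are nonnegative $\varepsilon_h\to0$ with

$$
I_{\tau-h}^\tau(x)\le V(\tau,\xi)-V(\tau-h,x(\tau-h))\le\sigma h+\langle d_h,\eta'\rangle+\varepsilon_h(h+|d_h|).
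$$

Write $\langle d_h,\eta'\rangle+\varepsilon_h|d_h|=\langle d_h,y_h\rangle$ with $|y_h-\eta'|\le\varepsilon_h$. Then (2.2) gives

$$
\sigma+\varepsilon_h\ge-\frac1h\int_{\tau-h}^\tau H(x(t),y_h)\,dt,
$$

and in the limit $\sigma\ge-H(\xi,\eta')$.

Thus (b), (c) and (d) are equivalent, and (b) implies (a) by definition. Lastly, (a) implies (c), because the equation $\sigma=-H(\xi,\eta')$ and the inequalities (4.1) are preserved under the limits that define $\partial V$. □
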